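\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[example]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\topr}{\xrightarrow{p}}

\title{Central Limit Theorems and the Critical Order\\ for Higher Order Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider additive functionals of a finite-alphabet Markov chain whose order $m_n$ increases with its length $n$. Majumder, Martin and Lahiri recently stated a central limit theorem (CLT) for such arrays, assuming that one word of length $m_n$ recurs many times. We give a necessary and sufficient condition for the CLT that requires no recurrent word. It contains their theorem, once a missing Lindeberg condition is supplied. We then determine how fast the order may grow. Over chains of order $m$ with transition probabilities at least $\delta$, and bounded functionals with asymptotic variance bounded below, the largest error of the normal approximation for $N$ summands is of exact order $\min\{1,(m^{\gamma}e^{\kappa m}/N)^{1/2}\}$, with explicit $\kappa$ and $\gamma$. The CLT therefore holds throughout this class if and only if $\kappa m_n-\log n+\gamma\log\log n\to-\infty$. The worst case is attained by a sparse Markov model. The main tool is a Berry--Esseen bound under an asymmetric form of Dobrushin's condition.
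\end{abstract}

\section{Introduction}\label{sec:intro}

A sequence $X_0,X_1,\ldots$ with values in $\Sigma=\{1,\ldots,d\}$ is a Markov chain of order $m$ when the law of each letter, given the past, depends only on the preceding $m$ letters. The windows $Y_t=(X_t,\ldots,X_{t+m-1})$ then form a first-order chain on $\Sigma^m$, so for fixed $m$ the classical theory gives the asymptotic normality of sums $\sum_t g(Y_t)$. Long memory is usually fitted by reducing the number of parameters. Variable length Markov chains do this with a context tree \citep{BW}. Sparse Markov models (SMMs) split $\Sigma^m$ into classes of histories with a common transition law \citep{GG,JXCK}. In such models it is natural to let the order $m_n$ depend on the length $n$ of the data. One then wants to know when the CLT survives, and how large $m_n$ may be.

\citet{MML} approach these questions through returns to a single state $\alpha_n\in\Sigma^{m_n}$. They assume that the number of returns is concentrated around a diverging mean, and that the sums of $\bar g_n$ and $|\bar g_n|$ over a return cycle have comparable second moments, where $\bar g_n$ is the centered functional. Their proof applies the CLT to a row-wise i.i.d.\ array of cycle sums. This step needs a Lindeberg condition, and Example~\ref{ex:lind} shows that their statement fails without one. The recurrence assumption is also restrictive: if the transition probabilities are bounded below, it forces $m_n=O(\log n)$ even for independent letters.

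Sufficient conditions of Lindeberg type for arrays of regenerative chains go back to \citet{AF}. Necessary and sufficient conditions in terms of cycles were given by \citet{BLL} for a fixed chain, and by \citet{BT} for the arrays produced by the Markov bootstrap. A second line of work replaces regeneration by contraction. It starts with \citet{Dob}; see also \citet{SV} and \citet{Pel}. For bounded functionals, this method gives the CLT when the mixing time is small compared with the standard deviation of the sum. Berry--Esseen bounds under a spectral gap or ellipticity are given by \citet{Klo} and \citet{DH}. For binary chains of high order with transition probabilities bounded below, \citet{Sko} recently bounded hitting and occupation times through the overlap of Bernoulli sequences.

We prove three theorems. Theorem~\ref{thm:iff} replaces the recurrent state by a weak averaging condition and characterizes the CLT, with no boundedness assumption on $g_n$. It also identifies exactly when the conclusion of \citet{MML} holds under their hypotheses. Theorem~\ref{thm:BE} is a Berry--Esseen bound with two time scales, one for entering a set and a shorter one for leaving it. Only the shorter scale has to be small compared with the standard deviation. Theorem~\ref{thm:order}, our main result, gives the exact order of the worst normal approximation error over chains whose transition probabilities are at least $\delta$.

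The last result locates the critical order to within an additive constant. For instance, let $d=2$ and $\delta=0.4$. A recurrent state can exist only for orders up to about $1.96\log n$. Dobrushin's method, even with the best possible uniform bound on the mixing time, stops at about $24.5\log n$. The true threshold is about $35.7\log n$.

Section~\ref{sec:clt} contains the three theorems. Section~\ref{sec:ex} gives two examples, the second of which supplies the lower bound and the critical order. Section~\ref{sec:conc} closes with some remarks.

\section{Central Limit Theorems}\label{sec:clt}

Row $n$ of the array is a chain $X_0,\ldots,X_n$ of order $m=m_n$, which we continue beyond time $n$ when convenient. It contains $N=n-m+2$ windows, and we assume $N\to\infty$. The index $n$ is usually suppressed. The window chain is assumed irreducible, with transition matrix $P$ and stationary law $\pi$. Subscripts on $\PP$ and $\E$ give the initial state or law. We write $P(a\mid x)$ for the probability that the letter $a$ follows the window $x$, and $\osc(f)=\max f-\min f$.

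For $g:\Sigma^m\to\mathbb R$ put $\bar g=g-\pi g$ and $S_j=\sum_{t=0}^{j-1}\bar g(Y_t)$. Let $h$ solve $h-Ph=\bar g$; it is unique up to a constant. We use the martingale decomposition of \citet{Gor}:
\begin{equation}\label{eq:mart}
S_j=M_j+h(Y_0)-h(Y_j),\qquad M_j=\sum_{t=1}^jD_t,\qquad D_t=h(Y_t)-Ph(Y_{t-1}).
\end{equation}
Set
\[
v(x)=\E_xD_1^2,\qquad \sigma^2=\pi v=\lim_{j\to\infty}j^{-1}\E_\pi S_j^2,\qquad s=\sigma\sqrt N,
\]
and assume $\sigma>0$. If $\tau$ is the return time to a state $\alpha$, then $S_\tau=M_\tau$ under $\PP_\alpha$. Hence
\begin{equation}\label{eq:cyclevar}
\sigma^2=\pi(\alpha)\,\E_\alpha S_\tau^2=\E_\alpha S_\tau^2/\E_\alpha\tau .
\end{equation}
Thus, when $m_n/n\to0$, $s$ is asymptotically the normalization obtained in the proof of \citet{MML}. (The ratio in \eqref{eq:cyclevar} appears inverted in their statement.)

Our first result is an analogue of Raikov's theorem, which links the CLT to a law of large numbers for squares; see \citet{HH}. Sufficiency rests on the martingale CLT. The additional content is the converse, together with part (c).

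\begin{theorem}\label{thm:iff}
Let each row be stationary, and choose $h$ to have median zero under $\pi$. Consider the following conditions.
\begin{itemize}
\item[(A)] For some integers $k=k_n=o(N)$,
$\ \sup_{|f|\le1}\pi\big|k^{-1}\sum_{t<k}P^tf-\pi f\big|\to0$.
\item[(B)] $h(Y_0)/s\topr0$.
\item[(Q)] $s^{-2}\sum_{t=1}^ND_t^2\topr1$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] Under (A) and (B), $S_N/s\tod\mathcal N(0,1)$ if and only if (Q) holds.
\item[(b)] Under (A) alone, $S_{\lfloor Nt\rfloor}/s\tod\mathcal N(0,t)$ for every $t\in(0,1]$ if and only if (B) and (Q) hold.
\item[(c)] Suppose that there are states $\alpha=\alpha_n$ with
\begin{equation}\label{eq:rec}
N\pi(\alpha)\to\infty,\qquad \frac1{N\pi(\alpha)}\sum_{t<N}\one\{Y_t=\alpha\}\topr1 .
\end{equation}
Then (A) holds, and (Q) is equivalent to
\begin{equation}\label{eq:lind}
\E_\alpha\big[S_\tau^2\,\one\{|S_\tau|>\epsilon s\}\big]\big/\E_\alpha S_\tau^2\to0\quad\text{for every }\epsilon>0 .
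\end{equation}
If, in addition,
\begin{equation}\label{eq:ratio}
\sup_n\ \E_\alpha\Big(\sum_{t<\tau}|\bar g(Y_t)|\Big)^2\Big/\E_\alpha S_\tau^2<\infty,
\end{equation}
then (B) holds.
\end{itemize}
\end{theorem}

The hypotheses of \citet{MML} imply \eqref{eq:rec}, by Chebyshev's inequality, and include \eqref{eq:ratio}. Under them the CLT is therefore equivalent to \eqref{eq:lind}. Condition (A) is much weaker than \eqref{eq:rec}. For independent letters, for example, it holds whenever $m_n=o(n)$.

\medskip\noindent\textbf{Proof:}
\emph{Step 1: increments become independent.} Assume (A). Let $U_j$ denote either $M_j/s$ or $s^{-2}\sum_{t\le j}D_t^2$. In both cases $U$ has stationary increments and $\E|U_j|\le\sqrt{j/N}$ for $j\le N$. Fix an integer $r$, and put $b=\lfloor N/r\rfloor$ and $\Delta_i=U_{ib}-U_{(i-1)b}$ for $1\le i\le r$.

Let $f(x)=\E_xe^{\mathrm i\theta U_b}$, and let $Z$ be a function of $Y_0,\ldots,Y_j$ with $|Z|\le1$. Shifting an increment by $t<k$ steps changes it by at most $2\sqrt{k/N}$ in $L^1$. Averaging over these shifts and using the Markov property gives
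\[
\E\big[Ze^{\mathrm i\theta(U_{j+b}-U_j)}\big]=\E\Big[Z\,\frac1k\sum_{t<k}P^tf(Y_j)\Big]+o(1)=\E Z\cdot\pi f+o(1).
\]
So every subsequential limit of the tight vector $(\Delta_1,\ldots,\Delta_r)$ has i.i.d.\ coordinates. Also $U_N-\sum_i\Delta_i\topr0$. Taking the continuous $r$th root of the limiting characteristic function gives two conclusions. If $U_N\topr1$, then each $\Delta_i\topr1/r$. If $U_N\tod\mathcal N(0,1)$, then the $\Delta_i$ converge jointly to independent $\mathcal N(0,1/r)$ variables.

\emph{Step 2: (Q) implies the CLT for $M$.} Apply Step 1 to the sums of squares. Since $r$ is arbitrary and these sums increase in $j$,
\[
s^{-2}\sum_{j\le Nt}D_j^2\topr t\quad(0<t\le1),\qquad \max_{j\le N}D_j^2/s^2\topr0 .
\]
Moreover $\E\max_{j\le N}D_j^2/s^2\le1$. These three facts are the hypotheses of the martingale CLT of \citet[Theorem 2.3]{McL}, which gives $M_{\lfloor Nt\rfloor}/s\tod\mathcal N(0,t)$.

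\emph{Step 3: the CLT for $M_N$ implies (Q).} Let $U=M/s$ and suppose $U_N\tod\mathcal N(0,1)$. For $(i-1)b<t\le ib$ put $Z_t=U_{t-1}-U_{(i-1)b}$. Then
\[
\sum_{i\le r}\Delta_i^2-s^{-2}\sum_{t\le rb}D_t^2=\frac2s\sum_{t\le rb}Z_tD_t .
\]
If $Z_t$ is replaced by $Z_t\one\{|Z_t|\le\epsilon\}$, the right side has $L^2$ norm at most $2\epsilon$. By Doob's inequality, the probability that this replacement changes any term is at most $(2r/\epsilon)\E(|\Delta_1|-\epsilon/2)^+$. As $\Delta_1$ is bounded in $L^2$, this bound converges to the same expression with an $\mathcal N(0,1/r)$ variable in place of $\Delta_1$, and that expression tends to $0$ as $r\to\infty$. Finally, $\sum_i\Delta_i^2\tod\chi^2_r/r$. Letting $n\to\infty$, then $r\to\infty$, then $\epsilon\to0$ proves (Q).

By \eqref{eq:mart}, Steps 2 and 3 prove (a). They also prove (b), except for the necessity of (B).

\emph{Step 4: necessity of (B).} Suppose $S_{\lfloor Nt\rfloor}/s\tod\mathcal N(0,t)$ for all $t\in(0,1]$, and let $e(j)=\E\min(|S_j|/s,1)$. Stationarity gives $e(i)\le e(j)+e(i+j)$. Average over $0\le j<\eta N$, with $0<\eta<1/2$. By bounded convergence,
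\[
\limsup_n\max_{i\le k}e(i)\le\limsup_n\frac2\eta\int_0^{2\eta}e(\lfloor Nt\rfloor)\,dt\le4\sqrt{2\eta}.
\]
Hence $\max_{i\le k}e(i)\to0$. By \eqref{eq:mart}, $(h(Y_i)-h(Y_0))/s\topr0$ uniformly in $i\le k$. Applying (A) to $\one\{h>\epsilon s\}$ gives
\[
\pi(h\le0)\,\pi(h>\epsilon s)=\frac1k\sum_{i<k}\PP\big(h(Y_0)\le0,\ h(Y_i)>\epsilon s\big)+o(1)\to0 .
\]
Since $\pi(h\le0)\ge1/2$, the upper tail vanishes. The same argument applies to $-h$.

\emph{Step 5: proof of (c).} Put $\lambda=\lfloor N\pi(\alpha)\rfloor$, and let $T_0<T_1<\cdots$ be the visits to $\alpha$. By \eqref{eq:rec}, $\PP(T_{\lfloor\lambda/2\rfloor}<N)\to1$. So, among the first $\lfloor\lambda/2\rfloor$ cycles, the number longer than $\epsilon N$ is below $1/\epsilon$ with probability tending to one. This number is binomial and $\lambda\to\infty$. Comparison with a Poisson limit forces $\lambda\PP_\alpha(\tau>\epsilon N)\to0$. Since $\PP_\pi(T_0=t)=\pi(\alpha)\PP_\alpha(\tau>t)$,
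\[
\PP(T_0\ge\epsilon N)\le\PP(T_0\ge N)+N\pi(\alpha)\PP_\alpha(\tau>\epsilon N)\to0 .
\]
We may thus choose $k=o(N)$ with $T_0/k\topr0$. For $|f|\le1$ and $F=k^{-1}\sum_{t<k}P^tf$, the strong Markov property gives $|F(x)-F(\alpha)|\le2\E_x\min(T_0/k,1)$. This proves (A).

Next, $\pi(\alpha)\E_\alpha(\tau-k)^+=\PP(T_0\ge k)\to0$. Truncating the first $\lambda$ cycle lengths at $k$ therefore changes their sum by $o(N)$ in $L^1$. The truncated sum has mean $N+o(N)$ and variance at most $kN$. Hence $T_\lambda/N\topr1$, and Doob's inequality yields $(M_{T_\lambda}-M_{T_0}-M_N)/s\topr0$. Now $M_{T_\lambda}-M_{T_0}$ is a sum of $\lambda$ independent copies of $S_\tau$, with total variance asymptotic to $s^2$. By the Lindeberg--Feller theorem and Steps 2 and 3, (Q) is equivalent to \eqref{eq:lind}.

Finally assume \eqref{eq:ratio}, and put $h_0=h-h(\alpha)$. On $\{t<\tau\}$, $|h_0(Y_t)|$ is at most the conditional expectation of $\sum_{j<\tau}|\bar g(Y_j)|$ given $Y_0,\ldots,Y_t$. Doob's inequality and \eqref{eq:cyclevar} give $\E_\alpha\max_{t<\tau}h_0(Y_t)^2\le C\sigma^2/\pi(\alpha)$. By the cycle representation of the stationary chain,
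\[
\PP_\pi\big(|h_0(Y_0)|>\epsilon s,\ T_0\le k\big)\le k\pi(\alpha)\,\PP_\alpha\Big(\max_{t<\tau}|h_0(Y_t)|>\epsilon s\Big)\le\frac{Ck}{\epsilon^2N}\to0 .
\]
So $h_0(Y_0)/s\topr0$, which implies (B). \qed

\medskip
We next give a condition on $P$ alone that yields the CLT with a rate, from any initial law. It says that every set is either entered from everywhere within time $t_2$, or left from everywhere within a possibly much shorter time $t_1$.

\begin{theorem}\label{thm:BE}
Suppose that there are an integer $k\ge1$ and numbers $k\le t_1\le t_2$ such that, for every set $A$ of states,
\begin{equation}\label{eq:H}
\min_xP^k(x,A)\ge\frac k{t_2}\qquad\text{or}\qquad\min_xP^k(x,A^c)\ge\frac k{t_1}.
\end{equation}
Then, for every $g$ with $\sigma>0$, every initial law $\nu$ and every $N\ge1$,
\[
\sup_z\big|\PP_\nu(S_N\le zs)-\Phi(z)\big|\le\frac C{\sqrt N}\Big(\frac{t_1\osc(g)}\sigma+\sqrt{t_2}\Big),
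\]
where $\Phi$ is the standard normal distribution function and $C$ is an absolute constant.
\end{theorem}

When $t_1=t_2$, condition \eqref{eq:H} is Dobrushin's condition for $P^k$, up to a factor $2$. In general the mixing time may be of order $t_2$. If $\sigma$ and $\osc(g)$ are of order one, Dobrushin's method then asks for $t_2^2=o(N)$, whereas Theorem~\ref{thm:BE} needs only $t_1^2+t_2=o(N)$. The gain comes from Steps 1 and 2 below. Steps 3 and 4 are a form of the operator method of \citet{Nag}.

\medskip\noindent\textbf{Proof:}
Scale $g$ so that $\osc(g)=1$, and put $\beta=t_1+\sigma\sqrt{t_2}$. Either alternative in \eqref{eq:H} gives $P^k(y,A)-P^k(x,A)\le1-k/t_2$ for all $x,y$. Therefore
\begin{equation}\label{eq:mix}
|P^j(x,A)-\pi(A)|\le(1-k/t_2)^{\lfloor j/k\rfloor}.
\end{equation}
We also note that if $\min_xP^k(x,A)\ge k/t$, then the hitting time $T$ of $A$ is dominated by $k$ times a geometric variable. Thus $\E_xT\le t$ and $\E_xT^2\le2t^2$ for all $x$.

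\emph{Step 1: a bound on $h$.} Since $\E_\pi M_k^2=k\sigma^2$, some state $x_0$ has $\E_{x_0}M_k^2\le k\sigma^2$. Take $h(x_0)=0$ and $A=\{|h|>k+2\sigma\sqrt{t_2}\}$. By \eqref{eq:mart}, the bound $|S_k|\le k$ and Chebyshev's inequality, $P^k(x_0,A)\le k/(4t_2)$. So the second alternative of \eqref{eq:H} holds. With $T$ the hitting time of $A^c$, optional stopping gives $h(x)=\E_x[S_T+h(Y_T)]$. Hence
\begin{equation}\label{eq:h}
\|h\|_\infty\le t_1+k+2\sigma\sqrt{t_2}\le2\beta .
\end{equation}

\emph{Step 2: a bound on conditional variances.} Let $H-PH=v-\sigma^2$. If $T$ is a hitting time or a constant, then
\begin{equation}\label{eq:HH}
H(x)=\E_x\big[M_T^2-\sigma^2T+H(Y_T)\big].
\end{equation}
Apply \eqref{eq:H} to $A=\{H>(\max H+\min H)/2\}$. Under the first alternative, use \eqref{eq:HH} at a minimizer of $H$, with $T$ the hitting time of $A$. This gives $\osc(H)/2\le\sigma^2t_2$. Under the second, use it at a maximizer, with $T$ the hitting time of $A^c$. Since $|M_T|\le T+4\beta$, this gives $\osc(H)/2\le4t_1^2+32\beta^2$. In both cases $\osc(H)\le72\beta^2$.

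Put $J=k\lceil5t_2/k\rceil\le6t_2$. By \eqref{eq:HH},
\begin{equation}\label{eq:bmo}
\E_xM_j^2\le j\sigma^2+\osc(H)\le(9\beta)^2\qquad\text{for all }x\text{ and }j\le J .
\end{equation}

\emph{Step 3: one block.} For real $\theta$ let $\epsilon=9\beta|\theta|$ and $\rho=|\theta|\sigma\sqrt J\le\epsilon$. Assume $\epsilon\le1/12$. Define
\[
\Pi f=\pi f,\qquad Rf(x)=\E_x\big[(e^{\mathrm i\theta M_J}-1)f(Y_J)\big].
\]
Below, $\|\cdot\|$ stands for either the supremum norm or the $L^2(\pi)$ norm. The operator $P^J-\Pi$ has norm at most $2e^{-5}$ on $L^\infty$, by \eqref{eq:mix}, and at most $2$ on $L^1(\pi)$. By interpolation, $\|P^J-\Pi\|\le1/4$. The Cauchy--Schwarz inequality and $\E_xM_J=0$ give
\[
|Rf(x)|^2\le\theta^2\,\E_xM_J^2\cdot P^J|f|^2(x),\qquad |R1(x)|\le\tfrac12\theta^2\,\E_xM_J^2 .
\]
With \eqref{eq:bmo}, these imply
\begin{equation}\label{eq:R}
\|R\|\le\epsilon,\qquad|\pi Rf|\le\rho\|f\|_2,\qquad\|R1\|_\infty\le\epsilon^2/2,\qquad\|R1\|_2\le\epsilon\rho/2 .
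\end{equation}

Since $|D_t|\le4\beta$, telescoping and Taylor's formula give
\[
\pi R1=-\frac{\theta^2}2\sum_{t<J}\E_\pi\big[e^{\mathrm i\theta M_t}v(Y_t)\big]+O(\epsilon\rho^2).
\]
Let $V=\sum_{t<J}v(Y_t)$. By the Markov property and \eqref{eq:bmo}, $\E_\pi V^2\le2(9\beta)^2J\sigma^2$. The Cauchy--Schwarz and Doob inequalities then give $\E_\pi[V\max_{t\le J}|M_t|]=O(\beta J\sigma^2)$. We may therefore replace $e^{\mathrm i\theta M_t}$ by $1$, and obtain
\begin{equation}\label{eq:R1}
\pi R1=-\rho^2/2+O(\epsilon\rho^2).
\end{equation}

\emph{Step 4: iteration.} Write $N=lJ+j_0$ with $0\le j_0<J$. Define
\[
f_0(x)=\E_xe^{\mathrm i\theta(M_{j_0}-h(Y_{j_0}))},\qquad f_{j+1}=(P^J+R)f_j ,
\]
so that $\E_xe^{\mathrm i\theta S_N}=e^{\mathrm i\theta h(x)}f_l(x)$. We write $f_j=a_j(1+\psi_j)$ with $a_j=\pi f_j$. By \eqref{eq:h} and \eqref{eq:bmo}, $\|f_0-1\|_\infty\le2\epsilon$. Thus $|a_0-1|\le2\epsilon$ and $\|\psi_0\|_\infty\le5\epsilon$. The recursion reads
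\[
\lambda_j:=\frac{a_{j+1}}{a_j}=1+\pi R(1+\psi_j),\qquad
\lambda_j\psi_{j+1}=(P^J-\Pi)\psi_j+(I-\Pi)R(1+\psi_j).
\]
If $\|\psi_j\|_\infty\le1$, then $|\lambda_j-1|\le2\epsilon$ and $\|\psi_{j+1}\|\le\frac12\|\psi_j\|+3\|R1\|$ in both norms. By induction and \eqref{eq:R}, $a_j\ne0$ and
\[
\|\psi_j\|_\infty\le5\epsilon,\qquad\|\psi_j\|_2\le5\epsilon2^{-j}+3\epsilon\rho .
\]
Now \eqref{eq:R} and \eqref{eq:R1} give $\log\lambda_j=-\rho^2/2+O(\epsilon\rho^2+\epsilon2^{-j})$. Put $\theta=t/s$ and sum over $j<l$. Since $0\le t^2-l\rho^2\le\epsilon^2$,
\[
\E_xe^{\mathrm itS_N/s}=\exp\big\{-t^2/2+O\big(\epsilon(1+t^2)\big)\big\},\qquad\epsilon=9\beta|t|/s .
\]
For $|t|\le cs/\beta$, with $c$ a small absolute constant, this differs from $e^{-t^2/2}$ by at most $C(\beta/s)(|t|+|t|^3)e^{-t^2/4}$. Esseen's smoothing inequality bounds the Kolmogorov distance by $C\beta/s$. Averaging over $x$ completes the proof. \qed

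\medskip
We now turn to the growth of the order. Fix $d\ge2$ and $0<\delta<1/d$. Call a chain \emph{$\delta$-non-null} if $P(a\mid x)\ge\delta$ for all letters $a$ and windows $x$. Put $\mu=1-d\delta$, and define probability vectors on $\Sigma$ by
\[
p(a)=\delta+\mu\one\{a=1\},\qquad q(a)=\delta+\mu\one\{a=2\},\qquad r_u(a)\propto p(a)^{1-u}q(a)^u .
\]
As $u$ runs from $0$ to $1$, the Kullback--Leibler divergence $\KL(r_u\|p)$ increases strictly from $0$, and $\KL(r_u\|q)$ decreases strictly to $0$. These pairs form the curve of optimal error exponents for testing $p$ against $q$ \citep{Hoe}. At $u=1/2$ both equal the Chernoff information $\chi=-\log\sum_a\sqrt{p(a)q(a)}$. So there is a unique $u\in(1/2,1)$ with $\KL(r_u\|p)=2\KL(r_u\|q)$. For this $u$ define
\begin{equation}\label{eq:const}
\kappa=\KL(r_u\|p),\qquad\gamma=\frac1{2-u},\qquad L_m=m^\gamma e^{\kappa m}.
\end{equation}
Note that $\chi<\kappa<2\chi$.

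\begin{theorem}\label{thm:order}
Fix $\sigma_0>0$. Let $\mathcal E(m,N)$ be the supremum of $|\PP_\nu(S_N\le zs)-\Phi(z)|$ over
\begin{itemize}
\item[(i)] all $\delta$-non-null chains of order $m$ and all initial laws $\nu$;
\item[(ii)] all $g:\Sigma^m\to\mathbb R$ with $\osc(g)\le1$ and $\sigma\ge\sigma_0$, and all $z\in\mathbb R$.
\end{itemize}
There are positive constants $c,C,m_0$, depending only on $d,\delta,\sigma_0$, such that
\[
c\min\Big\{1,\sqrt{L_m/N}\Big\}\le\mathcal E(m,N)\le C\min\Big\{1,\sqrt{L_m/N}\Big\}\qquad(m\ge m_0,\ N\ge1).
\]
The upper bound holds for every $m\ge1$.
\end{theorem}

\noindent\textbf{Proof:}
The lower bound is proved in Example~\ref{ex:smm}. Write $L=L_m$. By Theorem~\ref{thm:BE}, the upper bound follows once we show that every $\delta$-non-null chain of order $m$ satisfies \eqref{eq:H} with
\begin{equation}\label{eq:scales}
k=2m,\qquad t_1=C\sqrt L,\qquad t_2=CL .
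\end{equation}
In this proof all constants, including those implied by $\asymp$, depend only on $d$ and $\delta$. Every entry of $P^{2m}$ is at least $\delta^m$, so by enlarging $C$ we may assume that $m$ is large.

\emph{Step 1: a set of words that both $p$ and $q$ can produce.} Give the letters $1$ and $2$ the scores $+1$ and $-1$, and all other letters the score $0$. For $w\in\Sigma^m$, let $W_j(w)$ be the total score of its last $j$ letters, and let $W=W_m$. We use $p,q,r$ also for the product laws on $\Sigma^m$ with marginals $p,q,r_u$. The mean score of a letter is $\mu$ under $p$, $-\mu$ under $q$, and some $\mu_u\in(-\mu,\mu)$ under $r_u$. With $\zeta=\log(1+\mu/\delta)$, the definition of $\kappa$ gives
\[
\frac{p(w)}{r(w)}=e^{-\kappa m+u\zeta(W(w)-m\mu_u)},\qquad
\frac{q(w)}{r(w)}=e^{-\kappa m/2-(1-u)\zeta(W(w)-m\mu_u)} .
\]
Choose an integer $\ell\equiv m\pmod2$ within distance $1$ of $m\mu_u-\gamma(\log m)/(2\zeta)$. Then
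\begin{equation}\label{eq:tilt}
p(w)\asymp\frac{\sqrt m}L\,e^{u\zeta(W(w)-\ell)}r(w),\qquad
q(w)\asymp\sqrt{\frac mL}\,e^{-(1-u)\zeta(W(w)-\ell)}r(w).
\end{equation}
The local limit theorem for lattice sums gives
\begin{equation}\label{eq:llt}
\max_ir(W=i)\le C/\sqrt m,\qquad r(W=\ell)\ge c/\sqrt m .
\end{equation}

Let $\eta=(\mu-|\mu_u|)/2$ and
\[
G=\big\{w:\ W(w)=\ell,\ \ |W_j(w)-j\mu_u|\le K+\eta j\ \text{ for }1\le j\le m\big\}.
\]
By Hoeffding's inequality, the $j$th constraint fails with $r$-probability at most $2e^{-K\eta-\eta^2j/2}$. For $j\le m/2$, the conditional probability of $W=\ell$ given the last $j$ letters is at most $C/\sqrt m$. For $j>m/2$, the Hoeffding bounds themselves sum to at most $Ce^{-K\eta}/\sqrt m$. Thus $r(\{W=\ell\}\setminus G)\le Ce^{-K\eta}/\sqrt m$. Fix $K$ large enough that $r(G)\asymp m^{-1/2}$. By \eqref{eq:tilt}, and because $p/q$ is constant on $G$,
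\begin{equation}\label{eq:G}
p(G)\asymp1/L,\qquad q(G)\asymp1/\sqrt L,\qquad p(\cdot\mid G)=q(\cdot\mid G).
\end{equation}

\emph{Step 2: simulation from independent letters.} For any states $x,y$ there is a stochastic matrix $\Gamma_{x,y}$ on $\Sigma$ with
\[
p\,\Gamma_{x,y}=P(\cdot\mid x),\qquad q\,\Gamma_{x,y}=P(\cdot\mid y).
\]
To construct it, let $p^{(i)}(a)=\delta+\mu\one\{a=i\}$. Each $P(\cdot\mid x)$ is a mixture of the $p^{(i)}$. Draw $i$ and $j$ independently from the mixing weights of $x$ and $y$. If $i\ne j$, apply to the input letter a permutation that sends $1$ to $i$ and $2$ to $j$. If $i=j$, ignore the input and sample from $p^{(i)}$. This is a comparison of experiments in the sense of \citet{Bla}. Its repeated use below resembles the composition argument of \citet{KOV}.

Write $xa_1\cdots a_t$ for the window reached from $x$ by appending $a_1,\ldots,a_t$. For $w,a\in\Sigma^m$ put
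\[
\Gamma^{(m)}_{x,y}(w,a)=\prod_{t=1}^m\Gamma_{xa_1\cdots a_{t-1},\,ya_1\cdots a_{t-1}}(w_t,a_t).
\]
Fix $x$ and $y$, and define a probability law on $\Sigma^m$ by
\[
\xi(A)=\frac1m\sum_{i=0}^{m-1}\ \sum_{x',y',w,a}P^i(x,x')\,P^i(y,y')\,p(w\mid G)\,\Gamma^{(m)}_{x',y'}(w,a)\,P^{m-i}(a,A).
\]
We claim that, for every $A$,
\begin{equation}\label{eq:claim}
P^{2m}(x,A)\ge c\,m\,p(G)\,\xi(A)^2,\qquad P^{2m}(y,A)\ge c\,m\,q(G)\,\xi(A)^2 .
\end{equation}
The factor $m$ is needed to get the exact order. It comes from using $m$ overlapping windows at once.

\emph{Step 3: proof of the claim.} Run the chain $Y$ from $x$, with new letters $a_1,a_2,\ldots$, and an independent chain $Y'$ from $y$. For $0\le i<m$ and $i<t\le i+m$, let
\[
\Gamma^i_t=\Gamma_{Y_{t-1},\ Y'_ia_{i+1}\cdots a_{t-1}} .
\]
After $a_t$ is drawn, draw auxiliary letters $\omega^i_t$, conditionally independently for the different $i$. Give $\omega^i_t$ the value $b$ with probability $p(b)\Gamma^i_t(b,a_t)/P(a_t\mid Y_{t-1})$.

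Let $\mathcal G_t$ be generated by the whole of $Y'$ and by all the letters $a$ and $\omega$ drawn up to time $t$. Given $\mathcal G_{t-1}$, the pair $(\omega^i_t,a_t)$ has law $p(b)\Gamma^i_t(b,a)$. In particular, $\omega^i_t$ has conditional law $p$. Put
\[
I_i=\one\{(\omega^i_{i+1},\ldots,\omega^i_{i+m})\in G\},\qquad I=\sum_{i<m}I_i .
\]
Multiplying the conditional laws gives
\begin{equation}\label{eq:first}
\E\big[I\,\one\{Y_{2m}\in A\}\big]=m\,p(G)\,\xi(A).
\end{equation}

The variable $I_i$ is $\mathcal G_{i+m}$-measurable. If $I_{i+j}=1$ for some $j\ge1$, then the $j$ letters $\omega^{i+j}_t$ with $i+m<t\le i+m+j$ have total score at most $K+(\mu-\eta)j$. Given $\mathcal G_{i+m}$, these letters are i.i.d.\ with law $p$ and mean score $\mu$. Hoeffding's inequality gives $\E[I_{i+j}\mid\mathcal G_{i+m}]\le Ce^{-\eta^2j/2}$. Hence $\E I^2\le Cm\,p(G)$. The Cauchy--Schwarz inequality applied to \eqref{eq:first} proves the first half of \eqref{eq:claim}.

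For the second half, let $a_t$ be the new letters of $Y'$, use the matrices $\Gamma_{Y_ia_{i+1}\cdots a_{t-1},\,Y'_{t-1}}$, and replace $p$ by $q$. The analogue of \eqref{eq:first} for $Y'_{2m}$ involves the same law $\xi$, because $p(\cdot\mid G)=q(\cdot\mid G)$. The second moment bound now uses $W_j\ge-K-(\mu-\eta)j$ on $G$.

\emph{Step 4: conclusion.} Given $A$, choose $x$ to minimize $P^{2m}(x,A)$ and $y$ to minimize $P^{2m}(y,A^c)$. One of $\xi(A)$ and $\xi(A^c)$ is at least $1/2$. By \eqref{eq:G} and \eqref{eq:claim}, either $P^{2m}(x,A)\ge cm/L$ or $P^{2m}(y,A^c)\ge cm/\sqrt L$. This is \eqref{eq:H} with the parameters \eqref{eq:scales}. \qed

\section{Examples}\label{sec:ex}

The first example shows that \eqref{eq:lind} does not follow from the hypotheses of \citet{MML}.

\begin{example}\label{ex:lind}
Let the letters be independent, equal to $1$ with probability $2/3$ and to $2$ otherwise. Regard them as a chain of order $m=\lfloor2\log n\rfloor$. Let $\alpha=(1,\ldots,1)$, and let $g$ be the indicator of $(2,\ldots,2)$. Then $n\pi(\alpha)\to\infty$, the number of visits to $\alpha$ has variance $o((n\pi(\alpha))^2)$, and \eqref{eq:ratio} holds. However, no normalization of $S_N$ converges to $\mathcal N(0,1)$.
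\end{example}

\noindent\textbf{Proof:}
We have $n\pi(\alpha)=n(2/3)^m\ge n^{0.18}$. Disjoint windows are independent, so the number of visits has variance at most $2mN\pi(\alpha)$. This proves the first two claims.

Put $\epsilon=\pi g=3^{-m}$. The variables $g(Y_t)$ are nonnegatively correlated, so $\E_\alpha S_\tau^2\ge\sigma^2\ge\epsilon/2$. Trials on disjoint windows give $\E_\alpha\tau^2\le2m^2(9/4)^m$. Now
\[
\sum_{t<\tau}|\bar g(Y_t)|\le S_\tau+2\epsilon\tau,\qquad\frac{\epsilon^2\E_\alpha\tau^2}{\E_\alpha S_\tau^2}\le4m^2(3/4)^m\to0,
\]
which proves \eqref{eq:ratio}. On the other hand, $\PP(S_N=-N\epsilon)\ge1-N\epsilon\to1$. \qed

\medskip
The second example attains the bound of Theorem~\ref{thm:order}. The chain uses its current window to guess whether the data come from $p$ or from $q$, and draws the next letter accordingly. The construction of a stationary chain from such a predictive law follows \citet{PCW}. The resulting two-phase behavior recalls the majority rules of \citet{BK}. We keep the notation of Theorem~\ref{thm:order} and its proof.

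\begin{example}\label{ex:smm}
For a constant $\Lambda\ge1$ and large $m$, let $\epsilon=\Lambda/\sqrt L\le1/10$. Define
\[
\phi(x)=\frac{\epsilon q(x)}{(1-\epsilon)p(x)+\epsilon q(x)},\qquad P(a\mid x)=(1-\phi(x))\,p(a)+\phi(x)\,q(a),
\]
and $g=\one\{\phi\ge1/2\}$. This is a $\delta$-non-null SMM with at most $2m+1$ classes. There are positive constants $\Lambda,c,C,m_0$, depending only on $d,\delta,\sigma_0$, such that for all $m\ge m_0$ and $N\ge1$:
\begin{itemize}
\item[(i)] $\sigma_0\le\sigma\le C$;
\item[(ii)] under $\PP_\pi$, the law of $S_N$ has an atom of mass at least $\frac12e^{-CN/L}$;
\item[(iii)] $\sup_{\nu,z}|\PP_\nu(S_N\le zs)-\Phi(z)|\ge c\min\{1,\sqrt{L/N}\}$.
\end{itemize}
\end{example}

\noindent\textbf{Proof:}
The function $\phi$ is a decreasing function of $W$, which takes at most $2m+1$ values. Consider the mixture, with weights $1-\epsilon$ and $\epsilon$, of the two product laws on $m+1$ letters. Under it, $P(\cdot\mid x)$ is the conditional law of the last letter, and the first and last windows have the same law. Hence $\pi=(1-\epsilon)p+\epsilon q$, and $\pi g\le2\pi\phi=2\epsilon$.

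Put $e_p=\sum_xp(x)\phi(x)$ and $e_q=\sum_xq(x)(1-\phi(x))$. By \eqref{eq:tilt} and \eqref{eq:llt},
\[
(1-\epsilon)e_p=\epsilon e_q\le\sum_x\min\{p(x),\epsilon q(x)\}\le\frac{C\Lambda}L\sum_{i\in\mathbb Z}e^{-(1-u)\zeta|i|}\le\frac{C_0\Lambda}L ,
\]
where $C_0$ depends only on $d$ and $\delta$. Thus $e_q\le C_0/\sqrt L$ and $e_p\le2C_0\Lambda/L$.

Let $j=\lfloor\sqrt L/(20C_0)\rfloor$, and let $\widetilde Y_t$ be the windows of an i.i.d.\ sequence with law $q$. Since $P(a\mid x)\ge\phi(x)q(a)$ and $1-\phi g\le2(1-\phi)$,
\begin{equation}\label{eq:stay}
\PP_q\big(g(Y_t)=1\text{ for all }t<j\big)\ge\E\prod_{t<j}(\phi g)(\widetilde Y_t)\ge1-2je_q\ge0.9 .
\end{equation}

(i) Call a function of the window decreasing if it depends only on the $m$ scores and is nonincreasing in each. Both $\phi$ and $g$ are decreasing. The score of a letter is stochastically larger under $p$ than under $q$. Hence $P$ maps decreasing functions to decreasing functions.

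By the inequality of \citet{Har}, functions of independent variables that are monotone in the same direction have nonnegative covariance. So $g$ and $P^tg$ have nonnegative covariance under $p$ and under $q$. Both have a mean under $q$ at least as large as under $p$, so their covariance under $\pi$ is nonnegative too. For $t<j$, \eqref{eq:stay} shows that this covariance is at least $0.9\epsilon-4\epsilon^2\ge\epsilon/2$. Summing the covariances gives, for large $m$,
\[
\sigma^2\ge j\epsilon/2\ge\Lambda/(80C_0).
\]
Fix $\Lambda=\max(1,80C_0\sigma_0^2)$, so that $\sigma\ge\sigma_0$. In the other direction, \eqref{eq:h} and \eqref{eq:scales} give
\[
\sigma^2=2\pi(h\bar g)-\pi(\bar g^2)\le2(\pi g)\osc(h)\le16\epsilon\,(t_1+\sigma\sqrt{t_2})\le C(1+\sigma).
\]
Hence $\sigma$ is bounded.

(ii) The function $f=(1-\phi)(1-g)$ is nonnegative and nondecreasing in the scores, and $1-f\le2\phi$. Argue as in \eqref{eq:stay}, now with $\widetilde Y$ built from i.i.d.\ letters of law $p$, and apply Harris's inequality:
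\[
\PP_\pi\big(g(Y_t)=0\text{ for all }t<N\big)\ge(1-\epsilon)\,\E\prod_{t<N}f(\widetilde Y_t)\ge(1-\epsilon)(1-2e_p)^N\ge\tfrac12e^{-CN/L}.
\]
On this event $S_N=-N\pi g$.

(iii) Denote the supremum by $\Delta$. Choose $C_1$ so large that $N\ge C_1L$ implies both $j\le s$ and $\max_xP^tg(x)\le2\epsilon+0.1\le0.3$ for all $t\ge N$. This is possible by (i), \eqref{eq:mix} and \eqref{eq:scales}. If $N<C_1L$, then (ii) gives $\Delta\ge c$. So assume $N\ge C_1L$. We may also assume $\Delta\le0.01$.

Start the chain from $q$, and put
\[
U=\sum_{t<j}g(Y_t),\qquad U'=\sum_{N\le t<N+j}g(Y_t),\qquad S'=S_N-U+U' .
\]
Then $S'$ has the law of $S_N$ under the initial law $qP^j$. Let $\psi(z)=\max\{-3,\min(z,3)\}$. The laws of $S_N/s$ and $S'/s$ are within $2\Delta$ in Kolmogorov distance, so
\[
\E_q\big[\psi(S_N/s)-\psi(S'/s)\big]\le12\Delta .
\]
As $\psi$ is nondecreasing and $1$-Lipschitz, and $j\le s$,
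\[
\psi(S_N/s)-\psi(S'/s)\ge\frac js\,\one\{U=j,\ |S_N|\le2s\}-\frac{U'}s .
\]
The event in braces has probability at least $0.8$, by \eqref{eq:stay} and $\Delta\le0.01$. Also $\E_qU'\le0.3j$. Therefore $12\Delta\ge j/(2s)$, and (i) gives $\Delta\ge c\sqrt{L/N}$. \qed

\medskip
This completes the proof of Theorem~\ref{thm:order}, and yields the critical order.

\begin{corollary}\label{cor:crit}
Fix $d$, $\delta$ and orders $m_n$ with $n-m_n\to\infty$. Let $\kappa$ and $\gamma$ be as in \eqref{eq:const}. The following are equivalent.
\begin{itemize}
\item[(i)] $S_N/s\tod\mathcal N(0,1)$ for all arrays of $\delta$-non-null chains of orders $m_n$, all initial laws, and all nonconstant $g_n$ with $\inf_n\sigma_n/\osc(g_n)>0$.
\item[(ii)] Statement (i) holds when restricted to indicator functions $g_n$ and stationary SMMs with at most $2m_n+1$ classes.
\item[(iii)] $\kappa m_n-\log n+\gamma\log\log n\to-\infty$.
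\end{itemize}
\end{corollary}

\noindent\textbf{Proof:}
Condition (iii) is equivalent to $L_{m_n}=o(N)$. Indeed, both hold along subsequences with $\kappa m_n\le\frac12\log n$, and both fail along subsequences with $\kappa m_n\ge2\log n$. In between, $N\sim n$ and $\log m_n=\log\log n+O(1)$.

Thus (iii) implies (i) by Theorem~\ref{thm:order}, and (i) contains (ii). If (iii) fails, then $N=O(L_{m_n})$ along a subsequence, and $m_n\to\infty$ along it. Use Example~\ref{ex:smm} with $\sigma_0=1$ in those rows of the subsequence with $m_n\ge m_0$. In all other rows use independent uniform letters and the indicator that the last letter is $1$. By Example~\ref{ex:smm}(ii), $S_N$ has an atom of mass bounded away from zero along the subsequence. So (ii) fails. \qed

\medskip
The same construction shows that a uniform bound on the mixing time cannot give this threshold through Dobrushin's method. Take $\epsilon=1/2$ in the definition of $\phi$. Then $e_p=e_q\le\sum_x\sqrt{p(x)q(x)}=e^{-\chi m}$. Applying the argument of \eqref{eq:stay} from both $p$ and $q$ shows that the mixing time is at least $ce^{\chi m}$. A criterion that requires a mixing time of $o(\sqrt n)$ therefore cannot cover the class beyond the order $(\log n)/(2\chi)$, and $2\chi>\kappa$. For $d=2$ and $\delta=0.4$ one finds $1/(2\chi)\approx24.5$, $1/\kappa\approx35.7$ and $\gamma\approx0.707$. In this case $\pi(\alpha)\le0.6^m$ for every state $\alpha$, which gives the bound $1.96\log n$ quoted in the introduction.

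\section{Conclusion}\label{sec:conc}

The CLT for chains of growing order does not depend on a recurrent word. Under a weak averaging condition, its validity at all proportional times is equivalent to a negligible boundary term and a law of large numbers for squared martingale differences. For $\delta$-non-null chains and bounded nondegenerate functionals, the critical order is $(\log n-\gamma\log\log n)/\kappa$, and the worst approximation error is known up to constant factors.

\citet{MML} ask whether the partition structure of an SMM leads to better growth conditions. Corollary~\ref{cor:crit} shows that a small number of classes is not enough, since $2m+1$ classes already realize the worst case. We have not determined the critical order when $\delta$ tends to zero with $n$, or for context trees with few leaves. Theorem~\ref{thm:BE} applies in both settings, once the two time scales in \eqref{eq:H} are estimated.

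\begin{thebibliography}{99}

\bibitem[Athreya and Fuh(1993)]{AF}
K.~B. Athreya and C.~D. Fuh. Central limit theorem for a double array of Harris chains. \emph{Sankhy\=a Ser. A}, 55:1--11, 1993.

\bibitem[Bednorz et~al.(2008)]{BLL}
W.~Bednorz, K.~{\L}atuszy\'nski and R.~Lata{\l}a. A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. \emph{Electron. Commun. Probab.}, 13:85--98, 2008.

\bibitem[Blackwell(1953)]{Bla}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem[Bouzebda and Trevezas(2026)]{BT}
S.~Bouzebda and S.~Trevezas. Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.

\bibitem[Bramson and Kalikow(1993)]{BK}
M.~Bramson and S.~Kalikow. Nonuniqueness in $g$-functions. \emph{Israel J. Math.}, 84:153--160, 1993.

\bibitem[B\"uhlmann and Wyner(1999)]{BW}
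P.~B\"uhlmann and A.~J. Wyner. Variable length Markov chains. \emph{Ann. Statist.}, 27:480--513, 1999.

\bibitem[Dobrushin(1956)]{Dob}
R.~L. Dobrushin. Central limit theorem for nonstationary Markov chains I, II. \emph{Theory Probab. Appl.}, 1:65--80, 329--383, 1956.

\bibitem[Dolgopyat and Hafouta(2021)]{DH}
D.~Dolgopyat and Y.~Hafouta. A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. arXiv:2111.03738.

\bibitem[Garc\'ia and Gonz\'alez-L\'opez(2011)]{GG}
J.~E. Garc\'ia and V.~A. Gonz\'alez-L\'opez. Minimal Markov models. In \emph{Fourth Workshop on Information Theoretic Methods in Science and Engineering}, 2011.

\bibitem[Gordin(1969)]{Gor}
M.~I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10:1174--1176, 1969.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

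\bibitem[Harris(1960)]{Har}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem[Hoeffding(1965)]{Hoe}
W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36:369--401, 1965.

\bibitem[J\"a\"askinen et~al.(2014)]{JXCK}
V.~J\"a\"askinen, J.~Xiong, J.~Corander and T.~Koski. Sparse Markov chains for sequence data. \emph{Scand. J. Statist.}, 41:639--655, 2014.

\bibitem[Kairouz et~al.(2017)]{KOV}
P.~Kairouz, S.~Oh and P.~Viswanath. The composition theorem for differential privacy. \emph{IEEE Trans. Inform. Theory}, 63:4037--4049, 2017.

\bibitem[Kloeckner(2017)]{Klo}
B.~Kloeckner. Effective limit theorems for Markov chains with a spectral gap. arXiv:1703.09623.

\bibitem[Majumder et~al.(2026)]{MML}
T.~Majumder, D.~E.~K. Martin and S.~N. Lahiri. Large sample properties of higher order Markov models. arXiv:2608.20321.

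\bibitem[McLeish(1974)]{McL}
D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2:620--628, 1974.

\bibitem[Nagaev(1957)]{Nag}
S.~V. Nagaev. Some limit theorems for stationary Markov chains. \emph{Theory Probab. Appl.}, 2:378--406, 1957.

\bibitem[Peligrad(2012)]{Pel}
M.~Peligrad. Central limit theorem for triangular arrays of non-homogeneous Markov chains. \emph{Probab. Theory Related Fields}, 154:409--428, 2012.

\bibitem[Pitt et~al.(2002)]{PCW}
M.~K. Pitt, C.~Chatfield and S.~G. Walker. Constructing first order stationary autoregressive models via latent processes. \emph{Scand. J. Statist.}, 29:657--663, 2002.

\bibitem[Sethuraman and Varadhan(2005)]{SV}
S.~Sethuraman and S.~R.~S. Varadhan. A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. \emph{Electron. J. Probab.}, 10:1221--1235, 2005.

\bibitem[Skorski(2026)]{Sko}
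M.~Skorski. Learning finite-memory binary sources. arXiv:2610.40845.

\end{thebibliography}
\end{document}
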